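# The maximum number of solutions of a generic semidefinite linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a generic linear transformation on the real symmetric $n\times n$ matrices, every associated semidefinite linear complementarity problem has at most $D_n$ solutions. Here $D_n=2,6,28,204,2328,\ldots$ is the degree of the variety of pairs of complex symmetric matrices with zero product. We prove that this bound is attained for every $n$: on a nonempty open set of data, all $D_n$ complex solutions are real and positive semidefinite, and so are their slack matrices. The transformation is not required to be self-adjoint. The generic maximum over any product of real semidefinite cones and Lorentz cones follows.

*Keywords:* Semidefinite linear complementarity problem; Nondegenerate linear transformation; Number of solutions; Algebraic degree

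## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices, $S^n_+$ its positive semidefinite cone, and $N=n(n+1)/2$ its dimension. For a linear map $L:S^n\to S^n$ and $Q\in S^n$, the *semidefinite linear complementarity problem* SDLCP$(L,Q)$ asks for $X$ with
$$X\in S^n_+,\qquad Y:=L(X)+Q\in S^n_+,\qquad XY=0 .$$

Over $R^n_+$, Murty [13] proved that all solution sets are finite exactly when the matrix has no zero principal minor. There are then at most $2^n$ solutions, one for each complementary cone, and this number is attained. Gowda and Song [6] defined nondegeneracy for the SDLCP and showed that it no longer guarantees finiteness. Malik and Mohan [11] characterized finiteness over an arbitrary closed convex cone. These results do not say how large a finite solution set can be. Murty's count does not apply, since $S^n_+$ has a continuum of faces for $n\geqslant2$.

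For generic data, an upper bound comes from counting the complex solutions of $X(L(X)+Q)=0$. Their number $D_n$ is known from the work of Nie, Ranestad and Sturmfels [14] and of Graf von Bothmer and Ranestad [7] on semidefinite programming. A complex solution, however, need not be real, and a real one need not be semidefinite. For monotone $L$, a finite solution set has at most one element. The closest reality result we know is due to Kozhasov [10], who showed that all eigenvectors of a generic symmetric tensor can be real. For tensors of order four, this corresponds to the $(3^n-1)/2$ solutions of rank one.

In this article we show that all $D_n$ complex solutions, of all ranks at once, can be solutions of the SDLCP. Thus $D_n$ is the exact semidefinite counterpart of Murty's $2^n$. We first pass to a limiting variety on which semidefiniteness is automatic. This variety is a linear section of a conjugacy class in the symplectic Lie algebra. We then cut it by coordinate hyperplanes in a particular order, and prove that no cut produces a component at infinity, a tangency or a nonreal branch. Constructing real solutions by degeneration is a standard method [15]. The use of semi-invariant functions and transversal slices on Borel orbit closures follows [2,12].

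Write $S^n_{\mathbb C}$ for the complex symmetric matrices, and put
$$\Gamma:=\{(X,Y)\in S^n_{\mathbb C}\times S^n_{\mathbb C}:XY=0\},\qquad D_n:=\deg\Gamma .$$
Varieties and their dimensions are complex. The degree of an affine variety is that of its projective closure. By [14], the irreducible components of $\Gamma$ are the sets $\Gamma_r$, $0\leqslant r\leqslant n$, on which $\operatorname{rank}X\leqslant r$ and $\operatorname{rank}Y\leqslant n-r$. Each has dimension $N$.

Let $\Pi=\big(\binom ij\big)_{0\leqslant i,j<n}$. For $J\subseteq\{0,\ldots,n-1\}$, let $\psi_J$ be the sum of the minors of $\Pi$ with row set $J$, where $\psi_\emptyset=1$. Adding the bidegrees in Theorem 1.1 of [7] gives
$$\deg\Gamma_r=\sum_{|J|=r}\psi_J\psi_{J^c},\qquad D_n=\sum_J\psi_J\psi_{J^c}.\tag{1}$$

**Definition 1.** $L$ is *strongly nondegenerate* if its complex linear extension satisfies
$$X\in S^n_{\mathbb C},\ XL(X)=0\ \Rightarrow\ X=0 .$$

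With $X$ restricted to be real, this is the nondegeneracy of [6,11]. The upper bound is a routine consequence of Bézout's theorem.

**Proposition 1.** *Every $L$ outside a proper algebraic subset is strongly nondegenerate. If $L$ is strongly nondegenerate, then $X(L(X)+Q)=0$ has at most $D_n$ solutions in $S^n_{\mathbb C}$ for every $Q$. For arbitrary $L$, the same bound holds for all $Q$ outside a proper algebraic subset of $S^n$.*

**Proof.** The $N$-dimensional subspaces meeting the $N$-dimensional cone $\Gamma$ only at $0$ form a nonempty Zariski open set. So do the graphs of linear maps. Since real maps are Zariski dense among complex ones, the first assertion follows.

If $L$ is strongly nondegenerate, the complex solution set is bounded, because normalizing an unbounded sequence of solutions would contradict Definition 1. A bounded complex algebraic set is finite. For arbitrary $L$, the map $(X,Y)\mapsto Y-L(X)$ on $\Gamma$ has finite fibres outside a proper algebraic subset, since $\dim\Gamma=N$. In both cases Bézout's theorem [4] gives the bound. □

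## 2. Commuting pairs and triangular orbits

We shall look for solutions with $X+Y$ close to $I$. In the limit, such pairs are described by
$$\mathscr R:=\{(R,E)\in S^n_{\mathbb C}\times S^n_{\mathbb C}:R^2=I,\ RE=ER\}.$$

**Lemma 1.** *$\mathscr R$ is smooth of pure dimension $N$, and $\deg\mathscr R\geqslant D_n$.*

**Proof.** Similar complex symmetric matrices are orthogonally similar. So the symmetric solutions of $R^2=I$, and those of $R^2=0$, form finitely many orbits of $O(n,\mathbb C)$. The symmetric matrices commuting with $R$ form the orthogonal complement, for the trace form, of the tangent space $\{KR-RK:K^{\mathrm T}=-K\}$ to its orbit. Hence $\mathscr R$ is smooth of pure dimension $N$, and the set $\{R^2=0,\ RE=ER\}$ has dimension $N$.

The defining equations of $\mathscr R$ give a reduced scheme. Indeed, their linearizations force $\dot R$ to be tangent to the orbit, and they determine $\dot E$ up to a matrix commuting with $R$.

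On the cone $\Gamma\times\mathbb C$, with last coordinate $h$, substitute
$$X=\tfrac12(hI+E+R),\qquad Y=\tfrac12(hI+E-R).$$
Its ideal contains the entries of $R^2-(hI+E)^2$ and $RE-ER$. The ideal of terms of lowest degree in $E$ has the same Hilbert function, and it contains the entries of $R^2-h^2I$ and $RE-ER$. These last equations define the reduced cone over $\mathscr R$ where $h\neq0$, and a set of dimension only $N$ where $h=0$. Comparing degrees in dimension $N+1$ gives $D_n\leqslant\deg\mathscr R$. □

Let $e_1,\ldots,e_{2n}$ be the standard basis of $\mathbb C^{2n}$. Put $\bar p=2n+1-p$ and $F_p=\operatorname{span}\{e_1,\ldots,e_p\}$. Let $G$ be the symplectic group of the alternating form with $\omega(e_i,e_{\bar i})=1$ for $i\leqslant n$ and $\omega(e_p,e_q)=0$ for $q\neq\bar p$. With respect to $(e_1,\ldots,e_n;e_{\bar1},\ldots,e_{\bar n})$, its Lie algebra $\mathfrak g$ consists of the matrices
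$$M=\begin{pmatrix}A&E'\\E&-A^{\mathrm T}\end{pmatrix},\qquad E,E'\in S^n_{\mathbb C}.\tag{2}$$
Entries $M_{qp}$ and triangularity always refer to the order $e_1,\ldots,e_{2n}$. Let $B\subset G$ be the upper triangular subgroup, $\mathfrak b$ its Lie algebra, and $\mathfrak n=[\mathfrak b,\mathfrak b]$ the strictly upper triangular part. For the trace form on $\mathfrak g$ we have $\mathfrak b^\perp=\mathfrak n$. All groups act by conjugation.

Put
$$\mathscr O:=\{M\in\mathfrak g:M^2=I\},\qquad \mathscr O_0:=\{M\in\mathfrak g:M^2=0\}.$$
The eigenspaces of $M\in\mathscr O$ are complementary Lagrangian subspaces, so $\mathscr O$ is a single $G$-orbit, of dimension $2N$. Let $\mathfrak a$ be the subspace of (2) with $E'=0$ and $A$ symmetric. Taking $R=A$ identifies $\mathscr R$ with $\mathfrak a\cap\mathscr O$.

The matrices (2) with $E'=0$ and $A$ skew-symmetric form the Lie algebra $\mathfrak h$ of a connected algebraic group $H$. This group preserves $\mathfrak a$, and
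$$\mathfrak g=\mathfrak h\oplus\mathfrak b.\tag{3}$$

We need three known facts. A matrix is *monomial* if it has exactly one nonzero entry in each row and column.

**Lemma 2.**

(i) [8,16] *$B$ has finitely many orbits on $\mathscr O$, and each contains a monomial matrix. A real $M\in\mathscr O$ can be made monomial by a real element of $B$.*

(ii) [1,5] *$B$ has finitely many orbits on $\mathscr O_0$, and each contains a matrix with at most one nonzero entry in each row and column.*

(iii) [3, Theorem 3.3.7] *The lower triangular matrices in a nilpotent $G$-orbit form a set of at most half the dimension of that orbit.*

The normal form in (i) is the statement that $B$ contains a split maximal torus stable under the involution $g\mapsto MgM$. Once that torus is conjugated to the diagonal one, $M$ permutes the coordinate lines.

**Definition 2.** For $M\in\mathfrak g$, let $\Omega_M(a,b)=\operatorname{tr}(M[a,b])$ for $a,b\in\mathfrak b$, and let $\rho(M)$ be half the rank of $\Omega_M$.

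The function $\rho$ is lower semicontinuous, and it is invariant under $B$ and under nonzero scalars. It vanishes exactly on $\mathfrak b$.

**Proposition 2.**

(i) *If $M\in\mathscr O$, then $\dim B\cdot M=N+\rho(M)$, and $B\cdot M$ is transversal to $\mathscr R$ in $\mathscr O$.*

(ii) *If $M\in\mathscr O_0$, then $\dim(B\cdot M\cap\mathfrak a)\leqslant\rho(M)$.*

(iii) *If the same minors vanish for $M,M'\in\mathscr O$, then $\rho(M)=\rho(M')$.*

**Proof.** The tangent space $[\mathfrak g,M]$ of $G\cdot M$ carries the symplectic form $([a,M],[b,M])\mapsto\operatorname{tr}(M[a,b])$. Its restriction to $[\mathfrak b,M]$ has rank $2\rho(M)$. Therefore
$$\dim B\cdot M-\tfrac12\dim G\cdot M\leqslant\rho(M),\tag{4}$$
with equality if the symplectic orthogonal of $[\mathfrak b,M]$ is isotropic. That orthogonal is $[\mathfrak g,M]\cap\mathfrak n$.

(i) The tangent space consists of the $\eta\in\mathfrak g$ that anticommute with $M$, and the form is $-\frac12\operatorname{tr}(\eta\eta'M)$. If $\eta,\eta'$ also lie in $\mathfrak n$, then $\eta\eta'$ is nilpotent and commutes with $M$, so this trace is zero. Equality thus holds in (4). Transversality follows from (3), since $\mathscr R$ is $H$-stable.

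(ii) Conjugation by the diagonal element of $G$ with first entries $t,t^2,\ldots,t^n$ moves $\mathfrak a$, as $t\to\infty$, to the lower triangular subalgebra. The closure of $G\cdot M$ is a $G$-stable cone, and the dimension of its intersection with a subspace is upper semicontinuous in the subspace. So Lemma 2(iii) gives
$$\dim(G\cdot M\cap\mathfrak a)\leqslant\tfrac12\dim G\cdot M .$$
Partition $G\cdot M\cap\mathfrak a$ into finitely many smooth $H$-stable subvarieties. By (3), each is transversal to $B\cdot M$ in $G\cdot M$. Hence $\dim(B\cdot M\cap\mathfrak a)$ is at most the left side of (4).

(iii) The ranks of the lower left submatrices are $B$-invariant. So monomial representatives of $M$ and $M'$ have the same permutation $\sigma$, an involution commuting with $p\mapsto\bar p$. On each index set $\{p,\sigma p,\bar p,\sigma\bar p\}$, the strictly lower triangular part has at most one independent entry, which the diagonal torus can rescale. The two strictly lower triangular parts are therefore conjugate under that torus. The form $\Omega_M$ depends only on this part of $M$. □

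## 3. Hyperplane sections of admissible varieties

List the following $n^2$ coordinates of (2) as $z_1,z_2,\ldots$, in this order:
$$E_{11};\ E_{12},E_{22};\ \ldots;\ E_{1n},\ldots,E_{nn};\quad A_{n1},\ldots,A_{21};\ A_{n2},\ldots,A_{32};\ \ldots;\ A_{n,n-1}.$$
Their common zero set is $\mathfrak b$. Each is an entry $M_{qp}$ with $p<q\leqslant\bar p$, where we write $E_{jk}=M_{\bar kj}$ for $j\leqslant k$. The *index* of $E_{jk}$ is $k$, and the index of $A_{qp}$ is $n$. Let $P_k\subset G$ be the stabilizer of $F_1,\ldots,F_k$. These groups are connected, and $P_1\supset\cdots\supset P_n=B$.

Suppose $z_i=M_{qp}$ has index $k$. The subspace $z_1=\cdots=z_{i-1}=0$ is $P_k$-stable, and on it $P_k$ multiplies $z_i$ by a character. For the entries of $E$, this follows from $E_{jk}=\omega(e_j,Me_k)$. For those of $A$, it follows from triangular conjugation on $F_n$. On this subspace we have
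$$z_i([a,M])=(a_{qq}-a_{pp})\,z_i(M)\qquad(a\in\mathfrak b),\tag{5}$$
$$z_i(M)=0\ \Rightarrow\ Me_p\in F_{q-1}.\tag{6}$$

**Definition 3.** Let $Z\subseteq\mathscr O$ be a closed irreducible $B$-stable subvariety. Its *leading coordinate* is the first $z_i$ that does not vanish identically on $Z$. We call $Z$ *admissible* if either $Z\subseteq\mathfrak b$, or $Z$ is $P_k$-stable, where $k$ is the index of its leading coordinate.

There are finitely many admissible varieties, and $\mathscr O$ is one of them. If $Z$ is admissible with leading coordinate $z$ of index $k$, then every component of $Z\cap\{z=0\}$ is $P_k$-stable, and hence admissible.

Let $Z^\circ$ be the open $B$-orbit in $Z$, and write $\dim Z=N+d$. By Proposition 2(i), $\rho=d$ on $Z^\circ$. In particular, $Z$ has a leading coordinate exactly when $d\geqslant1$.

Every component of $Z\cap\mathscr R$ has dimension at least $d$, while the smaller orbits in $Z$ meet $\mathscr R$ in dimension less than $d$. So $Z\cap\mathscr R$ is empty or of pure dimension $d$, and the smooth variety $Z^\circ\cap\mathscr R$ is dense in it. Put $\delta(Z):=\deg(Z\cap\mathscr R)$, which is $0$ if the intersection is empty.

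We first show that cutting by the leading coordinate loses nothing at infinity.

**Proposition 3.** *Let $Z$ be admissible of dimension $N+d$, $d\geqslant1$, with leading coordinate $z$. The section of the projective closure of $Z\cap\mathscr R$ by $z=0$ has no component at infinity.*

**Proof.** Write $z=M_{qp}$ and $\alpha(a)=a_{qq}-a_{pp}$. A point at infinity is represented by a nonzero limit $M'=\lim c_\nu M_\nu$, with $M_\nu\in Z^\circ\cap\mathscr R$ and $c_\nu\to0$. Thus $M'\in\mathfrak a\cap\mathscr O_0$ and $\rho(M')\leqslant d$. We claim that $z(M')=0$ forces $\rho(M')<d$.

Suppose instead that $z(M')=0$ and $\rho(M')=d$. If $a\in\ker\Omega_{M_\nu}$, then $[a,M_\nu]\in\mathfrak n$. As $z$ has no zero on $Z^\circ$, (5) gives $\alpha(a)=0$. The rank does not drop in the limit, so the kernels converge, and $\alpha$ vanishes on $\ker\Omega_{M'}$.

Conjugation by $B$ preserves this property, and also the vanishing of $z$ and of all earlier coordinates. We may therefore take $M'$ in the form of Lemma 2(ii). Join $r$ and $s$ when $s>r$ and $M'_{sr}\neq0$. Since $M'^2=0$, these edges form a matching, and the matching is invariant under $r\mapsto\bar r$. By (6), $p$ is joined to neither $q$ nor $\bar p$.

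Let $a\in\mathfrak b$ be diagonal, with entry $1$ at $p$ and at its partner if it has one, $-1$ at the corresponding barred indices, and $0$ elsewhere. Then $[a,M']\in\mathfrak n$, so $a\in\ker\Omega_{M'}$. But $\alpha(a)\neq0$. This contradiction proves the claim.

By Lemma 2(ii) and Proposition 2(ii), the limits $M'$ with $z(M')=0$ form a set of dimension at most $d-1$. Its projectivization has dimension at most $d-2$, whereas each component of the section has dimension $d-1$. □

The next proposition is the reason for the order chosen on the entries of $E$. We call a complex submanifold *real* if it is stable under complex conjugation.

**Proposition 4.** *Let $Z$ be admissible, with leading coordinate $z$ of index $k$. Let $Z'$ be a component of $Z\cap\{z=0\}$, and let $M_0$ lie in the open $P_k$-orbit of $Z'$. Near $M_0$, the variety $Z$ is a union of finitely many smooth branches containing $Z'$. Any two of them meet only in $Z'$, and $dz\neq0$ on each. If $M_0$ is real, every branch is real.*

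**Proof.** Each conjugation and each choice of basis below can be made real when $M_0$ is real.

*A normal form.* By Lemma 2(i) we may assume that $M_0$ is monomial, with permutation $\sigma$. Suppose $\sigma l=\bar l$ for some $l$ with $k<l\leqslant n$. The copy of $SL_2$ acting on $\operatorname{span}\{e_l,e_{\bar l}\}$ lies in $P_k$, and we use it to diagonalize $M_0$ on that plane. For $l<k$ we have $\sigma l\neq\bar l$, since $E_{ll}=0$ on $Z$. So the only cycle $b$ of $\sigma$ that can now satisfy $\bar b=b$ is $b_0=\{k,\bar k\}$.

For a cycle $b$, of length one or two, put $W_b=\operatorname{span}\{e_r:r\in b\}$. Let $T$ be the identity component of the group of diagonal elements of $G$ commuting with $M_0$. It acts on $W_b$ with a weight $\chi_b$. The only relations among these weights are $\chi_{\bar b}=-\chi_b$.

*A slice.* The Lie algebra $\mathfrak p$ of $P_k$ consists of the block upper triangular elements of $\mathfrak g$. Here the *middle* indices $k<l<\bar k$ form one diagonal block, and all other blocks have size one. Let $\mathfrak u\subset\mathfrak g$ consist of the strictly block lower triangular elements. Put $\theta(a)=M_0aM_0$ and
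$$\mathfrak m:=\{\xi\in\mathfrak u:\xi M_0=-M_0\xi\}.$$
Since $\theta$ permutes the root spaces,
$$\mathfrak g=(\mathfrak p+\theta\mathfrak p)\oplus(\mathfrak u\cap\theta\mathfrak u).$$
Take the $(-1)$-eigenspaces of $\theta$ and multiply by $M_0$. This shows that the tangent space of $\mathscr O$ at $M_0$ is $[M_0,\mathfrak p]\oplus M_0\mathfrak m$.

For $\xi\in\mathfrak m$ we have $M_0e^\xi=e^{-\xi/2}M_0e^{\xi/2}\in\mathscr O$. Let $U\subset P_k$ be a small submanifold through the identity, complementary to the stabilizer of $M_0$, and real if $M_0$ is real. The map $(g,\xi)\mapsto gM_0e^\xi g^{-1}$ is a local analytic isomorphism from $U\times\mathfrak m$ to $\mathscr O$. It identifies $Z'$ with $U\times\{0\}$ and $Z$ with $U\times C$, where
$$C:=\{\xi\in\mathfrak m:M_0e^\xi\in Z\}.$$
This algebraic set is $T$-stable and has pure dimension one at $0$.

Let $C_1$ be an irreducible component of $C$ through $0$. The function $z(M_0e^\xi)$ is not identically zero on $C_1$, since otherwise $z$ would vanish on an open subset of $Z$. It suffices to prove that $C_1$ is smooth at $0$, that this function has a simple zero there, and that $C_1$ is real when $M_0$ is real.

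*Weights.* Anticommutation with $M_0$ gives, for $\xi\in\mathfrak m$,
$$\xi_{sr}=0\iff\xi_{\sigma s,\sigma r}=0.\tag{7}$$
So $\xi$ has no nonzero block $W_b\to W_b$, and $T$ has no zero weight on $\mathfrak m$. Hence $C_1$ is the closure of a one-dimensional $T$-orbit. As it contains $0$, the weights occurring in it are positive multiples of one another.

Write $z=M_{qp}$, with $p\in b$ and $q\in c$. On $C_1$ this function is nonzero, vanishes at $0$, and scales with weight $\chi_c-\chi_b$. Therefore $b\neq c$, and all weights occurring in $C_1$ are positive multiples of $\chi_c-\chi_b$.

Two observations will be used below. First, the block $W_{\bar c}\to W_{\bar b}$ of an element of $\mathfrak g$ is, up to sign, the adjoint of its block $W_b\to W_c$. Second, the maps $W_b\to W_c$ anticommuting with $M_0$ form a space of dimension at most one, unless $|b|=|c|=2$. In that case, in bases of the form $(e_r,M_0e_r)$, they are the matrices
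$$\begin{pmatrix}u&v\\-v&-u\end{pmatrix}.\tag{8}$$

*Case 1: $\sigma k\neq\bar k$.* The only blocks whose weights are positive multiples of $\chi_c-\chi_b$ are $W_b\to W_c$ and $W_{\bar c}\to W_{\bar b}$. Thus $C_1$ is a line in a single weight space $\mathfrak m_1$. On this space $\xi^2=0$, so $z(M_0e^\xi)$ is linear and has a simple zero on $C_1$. If $\dim\mathfrak m_1=1$, reality is immediate.

Otherwise $(u,v)$ in (8) are coordinates on $\mathfrak m_1$. Up to a permutation of indices, $I+\xi$ is a direct sum of an identity matrix and one or two matrices
$$\begin{pmatrix}I&0\\K&I\end{pmatrix}.$$
Here $K$ is (8) or its transpose, with rows and columns rescaled and permuted. Each minor of $M_0(I+\xi)$ is therefore a constant times a product of powers of $u$, $v$ and $u^2-v^2$.

By Proposition 2(i) and (iii), all $B$-orbits meeting the irreducible set
$$\{M_0(I+\xi):uv(u^2-v^2)\neq0\}$$
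have the same dimension. One of them meets this set densely, and the others lie in its closure. So the set lies in a single orbit. That orbit is disjoint from $Z$, since $C$ has dimension one at $0$. Hence $C_1$ is one of the four lines $u=0$, $v=0$, $u=\pm v$, and these are real when $M_0$ is real.

*Case 2: $\sigma k=\bar k$.* Now $E_{kk}\neq0$ at $M_0$. So $z=E_{jk}$ for some $j<k$, with $j\in b$ and $c=b_0$. Two weight spaces can occur:

- $\mathfrak m_1$, of weight $-\chi_b$, with blocks $W_b\to W_{b_0}$ and $W_{b_0}\to W_{\bar b}$;
- $\mathfrak m_2$, of weight $-2\chi_b$, with block $W_b\to W_{\bar b}$.

Thus $C_1=\{t\xi_1+t^2\xi_2:t\in\mathbb C\}$ with $\xi_i\in\mathfrak m_i$. By its weight, $z(M_0e^\xi)$ is a nonzero multiple of $t$. Hence $\xi_1\neq0$, the curve is smooth, and the zero is simple. Only reality remains.

Since $E_{ij}=0$ on $Z$ for all $i<k$, either $b\subseteq\{1,\ldots,k-1\}$, or $b=\{j,l\}$ with $l$ a middle index.

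Suppose first that $b\subseteq\{1,\ldots,k-1\}$. The block $W_b\to W_{\bar b}$ vanishes on $Z$, which gives $\xi_2+\frac12\xi_1^2=0$. The first term anticommutes with $M_0$ and the second commutes with it, so both vanish. Hence $C_1$ is a line in $\mathfrak m_1$. If $|b|=1$, then $\dim\mathfrak m_1=1$. If $|b|=2$, then $\xi_1^2=0$ forces the block (8) to be singular, so $u=\pm v$. In either case the line is real.

Suppose finally that $b=\{j,l\}$ with $l$ a middle index. On $\mathfrak u$ we have $\xi_{kl}=\xi_{\bar ll}=0$. By (7), $\xi_{\bar kj}=\xi_{\bar jj}=0$ on $\mathfrak m$. An element of $\mathfrak m_1\oplus\mathfrak m_2$ is therefore determined by $u=\xi_{kj}$ and $v=\xi_{\bar lj}$. The equation $E_{jj}(M_0e^\xi)=0$ reads $\gamma v+\gamma'u^2=0$, where $\gamma=(M_0)_{\bar j\bar l}\neq0$. Both coefficients are real when $M_0$ is real. This equation determines $C_1$, which is therefore real. □

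The number $m(Z,Z')$ of branches is the same at every point of the open $P_k$-orbit of $Z'$.

**Corollary 1.** *For admissible $Z$ with leading coordinate $z$,*
$$\delta(Z)=\sum_{Z'}m(Z,Z')\,\delta(Z'),$$
*where $Z'$ runs over the components of $Z\cap\{z=0\}$.*

**Proof.** At a point of $(Z')^\circ\cap\mathscr R$, the variety $Z'$ is transversal to $\mathscr R$, and hence so is every branch of $Z$. Thus $Z\cap\mathscr R$ has $m(Z,Z')$ distinct smooth branches there. On each of them, $z$ vanishes simply along $Z'\cap\mathscr R$. So $z$ has multiplicity $m(Z,Z')$ along every component of $Z'\cap\mathscr R$. By Proposition 3 these account for all components of the projective hyperplane section, and Bézout's theorem gives the formula. □

A common zero of $d$ functions on a $d$-dimensional manifold is *regular* if their differentials are independent there.

**Proposition 5.** *For each $d=0,\ldots,N$ there are real affine functions $f_1,\ldots,f_d$ on $\mathfrak a$ with the following property. For every admissible $Z$ of dimension $N+d$, they have at least $\delta(Z)$ real regular common zeros on $Z^\circ\cap\mathscr R$.*

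**Proof.** For $d=0$ we have $Z\subseteq\mathfrak b$. A point of $\mathfrak b\cap\mathscr R$ has $E=0$ and $R$ diagonal with entries $\pm1$, so it is real.

Let $f_1,\ldots,f_{d-1}$ be given by induction, and put $g_\varepsilon=\sum_i\varepsilon^iz_i$. Take an admissible $Z$ of dimension $N+d$, with leading coordinate $z=z_i$. On $Z$,
$$\varepsilon^{-i}g_\varepsilon=z+O(\varepsilon).$$
For each component $Z'$ of $Z\cap\{z=0\}$, take the $\delta(Z')$ real regular zeros on $(Z')^\circ\cap\mathscr R$ supplied by induction. These points are distinct, so we may fix disjoint neighborhoods of them.

At each such point, $Z\cap\mathscr R$ has $m(Z,Z')$ smooth branches, all real by Proposition 4. The functions $(f_1,\ldots,f_{d-1},z)$ are local coordinates on each branch. Only finitely many varieties, points and branches are involved. We can therefore fix a single $\varepsilon>0$ such that $(f_1,\ldots,f_{d-1},g_\varepsilon)$ maps a conjugation-stable neighborhood in each branch biholomorphically onto a neighborhood of $0$. Every sufficiently small $c\in\mathbb R^d$ then has a real regular preimage on every branch.

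The part of a branch outside $Z^\circ$ is a proper analytic subset, so its image meets $\mathbb R^d$ in a null set. Choose $c$ outside these finitely many null sets. All the preimages now lie in the respective sets $Z^\circ$. For a given $Z$ they are distinct, since two branches at the same point meet only in $Z'$. By Corollary 1 there are $\delta(Z)$ of them. The components of $(f_1,\ldots,f_{d-1},g_\varepsilon)-c$ are the required functions. □

## 4. Size of the solution set of an SDLCP

For $n=3$, an extremal problem can be written down directly.

**Example 1.** Let $L(X)=-X+\frac12\operatorname{Diag}(X)$, where $\operatorname{Diag}(X)$ is the diagonal part of $X$, and let $Q=I$. Then $X=0$ and $X=2I$ are solutions. Each nonzero $w\in\{0,\pm1\}^3$ with $k$ nonzero entries gives two more:
$$X=\frac{2}{2k-1}\,ww^{\mathrm T},\qquad X=2I-\frac2{k+1}\big(ww^{\mathrm T}+\operatorname{Diag}(ww^{\mathrm T})\big).$$
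Up to sign there are $13$ such vectors, so we obtain $28=D_3$ solutions.

For $n\geqslant4$ there are also complex solutions in which both $X$ and $Y$ have rank at least two. They account for $122$ of the $204$ when $n=4$, and for $2084$ of the $2328$ when $n=5$. The main theorem covers all ranks together.

**Theorem 1.** *For every $n\geqslant1$, the largest number of solutions of SDLCP$(L,Q)$, over strongly nondegenerate $L$ and all $Q\in S^n$, is exactly*
$$D_n=\sum_J\psi_J\psi_{J^c}.$$
*The maximum is attained on a nonempty open set of pairs $(L,Q)$. For these pairs, every complex symmetric solution of $X(L(X)+Q)=0$ is real and solves SDLCP$(L,Q)$, and $X+L(X)+Q$ is positive definite. Exactly $\deg\Gamma_r$ of the solutions have rank $r$.*

**Proof.** The upper bound is Proposition 1. Apply Proposition 5 with $d=N$ and $Z=\mathscr O$. By Lemma 1 we obtain an affine map $f:S^n\times S^n\to\mathbb R^N$ with at least $D_n$ regular zeros on the manifold $\mathscr R(\mathbb R)$ of real points of $\mathscr R$.

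For $(R,E)\in\mathscr R(\mathbb R)$ and $\varepsilon>0$, put
$$X=\tfrac12(I+R)(I+\varepsilon E),\qquad Y=\tfrac12(I-R)(I+\varepsilon E).\tag{9}$$
The matrices $\frac12(I\pm R)$ are complementary orthogonal projections commuting with $E$. So whenever $X+Y=I+\varepsilon E$ is positive definite, we have $X,Y\in S^n_+$ and $XY=0$. In that case $(X,Y)$ also determines $(R,E)$.

Under (9), the affine map
$$g(X,Y):=f\big(X-Y,\ \varepsilon^{-1}(X+Y-I)\big)$$
becomes $f(R+\varepsilon RE,E)$. Fix $\varepsilon$ so small that this function has $D_n$ distinct regular zeros on $\mathscr R(\mathbb R)$, at each of which $I+\varepsilon E$ is positive definite. This is possible by the implicit function theorem, and the zeros persist under all small changes of the affine map $g$.

After such a change, the linear part of $g$ in $Y$ is invertible. The equation $g=0$ then takes the form $Y=L(X)+Q$. So SDLCP$(L,Q)$ has $D_n$ distinct solutions with $X+Y$ positive definite, and the same is true of every nearby pair $(L,Q)$.

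Strong nondegeneracy holds on an open dense subset of this neighborhood. There, Proposition 1 shows that no other complex solution exists. The solutions of rank $r$ lie on $\Gamma_r$, so there are at most $\deg\Gamma_r$ of them. Their total is $\sum_r\deg\Gamma_r$, so equality holds for every $r$. □

**Corollary 2.** *Let $K$ be a product of cones $S^{n_i}_+$ and Lorentz cones of dimensions $m_j\geqslant3$. Put*
$$D(K)=\prod_iD_{n_i}\prod_j(2m_j).$$
*For every $L$ outside a proper algebraic subset, LCP$(L,q)$ over $K$ has at most $D(K)$ solutions for all $q$. Equality holds on a nonempty open set of pairs $(L,q)$.*

**Proof.** For a Lorentz cone in $R^m$, put $\Sigma=\operatorname{diag}(1,-1,\ldots,-1)$. Its complementary pairs lie in the union of $\mathbb C^m\times0$, $0\times\mathbb C^m$ and
$$\{(sw,t\Sigma w):w^{\mathrm T}\Sigma w=0\}.$$
The last set is the cone over the Segre product of a line and a quadric of dimension $m-2$. It has dimension $m$ and degree $2(m-1)$, so the union has degree $2m$. Degrees of affine cones multiply in products, and the proof of Proposition 1 gives the upper bound.

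On a Lorentz factor take $L=-\operatorname{diag}(1,\Delta)$ and $q=(1,0,\ldots,0)^{\mathrm T}$, where $\Delta$ is diagonal with distinct positive entries. Both $x=0$ and $x=q$ are regular solutions. A pair $x=s(1,w)$, $y=t(1,-w)$ with $s,t>0$ and $\|w\|=1$ is a solution exactly when
$$s+t=1,\qquad s\Delta w=tw .$$
This system has $2(m-1)$ solutions. They are regular because the eigenvalues of $\Delta$ are simple.

The direct sum of these problems and those of Theorem 1 has $D(K)$ regular solutions on the manifold of strictly complementary pairs. They persist under all small perturbations of $(L,q)$. □

When every factor is $S^1_+$, this is Murty's bound $2^n$. For $S^n_+$ itself, the last proposition shows that $D_n^{1/N}$ tends to $\pi/2$.

**Proposition 6.** $(\pi/2)^{n^2/2}\leqslant D_n\leqslant2^{3n/2}(\pi/2)^{n^2/2}$.

**Proof.** Let $\Pi'$ be $\Pi$ with its odd rows negated. All minors of $\Pi$ are nonnegative. By (1) and Laplace expansion, $D_n$ is the sum of the absolute values of the maximal minors of $(\Pi\ \ \Pi')$. There are at most $4^n$ such minors. By the Cauchy–Binet formula, the sum of their squares is
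$$h_n=\det\Big[(1+(-1)^{i+j})\tbinom{i+j}{i}\Big]=\det\Big[\frac1{i!\,j!}\int_{\mathbb R}x^{i+j}e^{-|x|}\,dx\Big]_{0\leqslant i,j<n}.$$
Hence $\sqrt{h_n}\leqslant D_n\leqslant2^n\sqrt{h_n}$.

The monic orthogonal polynomials for the weight $\operatorname{sech}x$ are rescaled Meixner–Pollaczek polynomials, with squared norms $\pi(\pi/2)^{2k}(k!)^2$ [9, Section 9.7]. With this weight in place of $e^{-|x|}$, the determinant equals $2^n(\pi/2)^{n^2}$. Since $\frac12\operatorname{sech}x\leqslant e^{-|x|}\leqslant\operatorname{sech}x$, comparison of the Gram matrices gives
$$(\pi/2)^{n^2}\leqslant h_n\leqslant2^n(\pi/2)^{n^2}.\qquad\square$$

## An open problem

The transformation in Example 1 is self-adjoint, but those constructed in Theorem 1 need not be. We do not know whether, for every $n\geqslant4$, the number $D_n$ is attained by a self-adjoint strongly nondegenerate $L$. In that case the solutions would be the Karush–Kuhn–Tucker points of a quadratic function on $S^n_+$.

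## References

[1] M. Boos, G. Cerulli Irelli, F. Esposito, Parabolic orbits of 2-nilpotent elements for classical groups, J. Lie Theory 29 (2019) 969–996.

[2] M. Brion, On orbit closures of spherical subgroups in flag varieties, Comment. Math. Helv. 76 (2001) 263–299.

[3] N. Chriss, V. Ginzburg, Representation Theory and Complex Geometry, Birkhäuser, Boston, 1997.

[4] W. Fulton, Intersection Theory, second ed., Springer, Berlin, 1998.

[5] J. Gandini, P. Möseneder Frajria, P. Papi, Nilpotent orbits of height 2 and involutions in the affine Weyl group, Indag. Math. 31 (2020) 568–594.

[6] M.S. Gowda, Y. Song, Some new results for the semidefinite linear complementarity problem, SIAM J. Matrix Anal. Appl. 24 (2002) 25–39.

[7] H.-C. Graf von Bothmer, K. Ranestad, A general formula for the algebraic degree in semidefinite programming, Bull. London Math. Soc. 41 (2009) 193–197.

[8] A.G. Helminck, S.P. Wang, On rationality properties of involutions of reductive groups, Adv. Math. 99 (1993) 26–96.

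[9] R. Koekoek, P.A. Lesky, R.F. Swarttouw, Hypergeometric Orthogonal Polynomials and Their q-Analogues, Springer, Berlin, 2010.

[10] K. Kozhasov, On fully real eigenconfigurations of tensors, SIAM J. Appl. Algebra Geom. 2 (2018) 339–347.

[11] M. Malik, S.R. Mohan, Cone complementarity problems with finite solution sets, Oper. Res. Lett. 34 (2006) 121–126.

[12] J.G.M. Mars, T.A. Springer, Hecke algebra representations related to spherical varieties, Represent. Theory 2 (1998) 33–69.

[13] K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl. 5 (1972) 65–108.

[14] J. Nie, K. Ranestad, B. Sturmfels, The algebraic degree of semidefinite programming, Math. Programming 122 (2010) 379–405.

[15] F. Sottile, Real Solutions to Equations from Geometry, American Mathematical Society, Providence, RI, 2011.

[16] T.A. Springer, Some results on algebraic groups with involutions, Adv. Stud. Pure Math. 6 (1985) 525–543.
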